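# The Optimal Approximation Factor for Distributed Robust Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study monotone submodular maximization when the data are split randomly across machines and an unknown set of up to $\tau$ elements is removed from the output. The best published factor for two-stage algorithms is about $0.075$. We show that when the output has $k$ elements in expectation, the optimal factor attainable with polynomially many queries is exactly $3-\sqrt6\approx0.5505$. For $\ell$ stages it is exactly $\ell+1-\sqrt{\ell(\ell+1)}$. Our algorithm is built from greedy steps, and each machine sends $O(k)$ elements in expectation. If the output must have at most $k$ elements on every run, the upper bound still applies, and we achieve more than $0.534$ in two stages and more than $1/2$ in any fixed number of stages.**

## I. Introduction

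Selection problems such as influence maximization [1] and summarization [2] ask for $k$ elements maximizing a monotone submodular function. On one machine, the greedy algorithm achieves the factor $1-\frac1e$, and polynomially many queries cannot do better [3].

Two difficulties arise in applications. The data may have to be *distributed* [4], [5], and the solution may have to be *robust* to the loss of some of its elements [6]–[8]. Bogunovic, Mitrović, Scarlett, and Cevher [9] were the first to treat both together. Their two-stage algorithm D-PRO has an asymptotic factor of about $0.075$ when the removed set is unknown, and about $0.19$ when the central machine is told this set.

We determine how far such algorithms can go when the removed set is unknown. Let

$$\kappa=\sqrt{\ell(\ell+1)},\qquad \alpha_\ell=\frac{\kappa}{\kappa+\ell}=\ell+1-\sqrt{\ell(\ell+1)}.$$

Suppose that $\tau=\omega(\log k)$ and $\tau=o(k/\log^2k)$, and that the budget $k$ is met in expectation. We prove that the optimal factor for $\ell$ stages is exactly $\alpha_\ell$ (Theorems 3.6 and 4.2). The values are $2-\sqrt2,\ 3-\sqrt6,\ 4-\sqrt{12},\dots$, decreasing to $1/2$. Every additional stage therefore has a cost, but the total cost is bounded.

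A small gap remains when the budget must hold on every run, as in [9]. For two stages, we show that the optimal factor then lies between $0.534$ and $0.551$.

### A. Problem Statement

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $|V|=n$ and $f(\emptyset)=0$. We write $f(Y|X)=f(X\cup Y)-f(X)$, and $\mathrm{OPT}(k,U)$ for a best subset of $U$ of size at most $k$.

An *$\ell$-stage algorithm* uses $m_i$ machines in stage $i$, with $m_\ell=1$. It starts from $V^1=V$ and an empty public *board*.

- In stage $i$, each element of $V^i$ goes to an independent, uniformly random machine. A machine may query $f$ on any set formed from its own elements and those on the board.
- At the end of stage $i<\ell$, each machine forwards some of its elements, and these form $V^{i+1}$. The first machine may also post some of its elements on the board. Any machine may leave side information for later stages.
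- The machine in stage $\ell$ outputs a set $W$, chosen from its own elements and the board.

For $\ell=2$, the board is part of the message to the central machine, and this is the architecture of [9]. The *load* is the largest expected number of elements that a machine forwards or posts. The load of D-PRO is $k$, while ours is a constant multiple of $k$ that depends on the accuracy.

A set $E\subseteq V$ with $|E|\le\tau$ is fixed in advance and never revealed. The algorithm has factor $\alpha$ if, for all $f$ and $E$,

$$\mathbb E[f(W\setminus E)]\ge\alpha f(\mathrm{OPT}(k,V\setminus E)).$$

We consider two kinds of budget:

- *(Expected budget)* $\mathbb E|W|\le k$ on every input.
- *(Strict budget)* $|W|\le k$ on every run.

Section II describes the algorithm, Section III analyzes it, and Section IV proves the upper bound.

### B. Related Work

The closest works are [9] and the partitioned algorithm PRO of [8], whose buckets we use. Other distributed robust algorithms [10], [11] learn $E$ before making the final selection. Without removals, two stages give $0.545$ when elements are replicated [5], and $1/2-\epsilon$ when the machines share a sample [12]. Multi-stage aggregation, without a board, was studied in [13]. Our forwarding rule uses the consistency of greedy selection [4], [5] and the idea of pooling several samples [14].

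The removals leave behind an unknown context against which the rest of the output must perform. This is close to the addition-robust problem of [15], for which Fu, Zhang, and Tao [16] proved the sharp threshold $2-\sqrt2$. The case $\ell=1$ of our result is an analogue of theirs, and our main contribution is the case $\ell\ge2$. The limit $1/2$ also occurs in one-way communication with many players [17]. Our upper bound uses planted optima as in [3], and a cutoff on a logarithmic scale as in [18].

## II. D-CHAIN Algorithm

Our algorithm, D-CHAIN, builds a small *base* and several greedy *chains* in each stage. The bases absorb the removals. The output consists of the bases and one random chain prefix from each stage.

The parameters are an integer $M\ge8$ and a *schedule*, which is a pair of finitely supported random vectors $t,u\in\mathbb Z_{\ge0}^\ell$. The vector $t$ guides the greedy steps, and $u$ selects the prefixes. We put $K_i=1+\max t_i$ and require $u_i\le K_i$. Lemmas 3.4 and 3.5 give the two schedules that we use. Let

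$$\bar u=\max_i\mathbb E[u_i],\qquad d=\left\lfloor\frac{(1-2/M)k}{\bar u(M+\ell)}\right\rfloor .$$

A *split* is a vector $b=d\cdot(j_1,\dots,j_\ell)$, where the $j_i$ are positive integers with sum at most $M+\ell$.

For each split $b$, stage $i$ builds a chain $\emptyset=X_i^b(0)\subseteq\dots\subseteq X_i^b(K_i)$. We write $X^b(t)=\bigcup_jX_j^b(t_j)$, and $X^b_{<i}(t)$ and $X^b_{\le i}(t)$ for the unions over $j<i$ and $j\le i$. The average gain of one link of the $i$-th chain is

$$\Gamma_i^b=\mathbb E_t\big[f\big(X_i^b(t_i+1)\,\big|\,X^b_{\le i}(t)\big)\big].$$

A greedy step adds the unused candidate with the largest marginal gain, if any candidate remains. Ties are broken by a fixed order on $V$.

**Algorithm 1** BASE$(U)$, following PRO [8]

1. Set $B\leftarrow\emptyset$ and $p\leftarrow\lfloor\log_2\tau\rfloor+1$.
2. For $j=0,\dots,p$, repeat the following $\lfloor\tau/2^j\rfloor+1$ times. Form a *level-$j$ bucket* by $Mp2^j$ greedy steps for $f$ on $U\setminus B$, starting from $\emptyset$, and add it to $B$.
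3. Return $B$.

**Algorithm 2** SKETCH$_i(U)$, given the earlier chains on the board

1. Set $B\leftarrow$ BASE$(U)$.
2. For each split $b$ and each $a=0,\dots,K_i-1$, extend $X_i^b(a)$ to $X_i^b(a+1)$ by $b_i$ greedy steps on $U\setminus B$ for the objective
$$g_a(Y)=\mathbb E_t\big[\mathbb 1\{t_i=a\}\,f(Y\cup X^b_{<i}(t))\big].$$
3. Return $B$ and the chains.

We say that $U$ *accepts* $e$ if $e$ appears in SKETCH$_i(U\cup\{e\})$. If $U$ does not accept $e$, then $e$ wins no greedy step, so $U\cup\{e\}$ and $U$ have the same sketch.

**Algorithm 3** D-CHAIN

1. In stage $i<\ell$, each machine assigns its elements independently and uniformly to $M$ *cells*. It forwards each of its elements that at least one of its cells accepts. The first machine posts SKETCH$_i(U_i)$, where $U_i$ is its first cell.
2. The last machine computes SKETCH$_\ell(U_\ell)$, where $U_\ell=V^\ell$. From here on, $B_i$ and $X_i^b$ refer to the sketch of $U_i$.
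3. By linear programming, it finds a distribution $\pi$ on splits such that
$$\mathbb E_{b\sim\pi}\left[\frac{\Gamma_i^b}{b_i}\right]\le\frac1{dM}\,\mathbb E_{b\sim\pi}\Big[\sum_j\Gamma_j^b\Big]\qquad\text{for all }i.\tag{1}$$
4. It draws $b\sim\pi$ and $u$ independently, and returns $W=\bigcup_iB_i\cup X^b(u)$.

*Remark 2.1:* For a strict budget, the coordinates of $u$ will be independent, and we modify Step 4. Each set $X_i^b(u_i)$ is replaced by a set that includes its elements independently, with the same marginal probabilities. If the result has more than $k$ elements, only the bases are returned.

## III. Theoretical Guarantees

In this section, $\ell$ is fixed and $k$ is large in terms of $M$. Constants in $O(\cdot)$ may depend on $\ell$ and $M$.

### A. Preliminaries

**Base guarantee.** The set BASE$(U)$ has $O(\tau\log^2(2\tau))$ elements. We need the following form of the argument in [8].

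*Lemma 3.1:* If $B=\mathrm{BASE}(U)$ and $|E|\le\tau$, then
$$f\big((E\cap U)\setminus B\,\big|\,B\setminus E\big)\le\tfrac8Mf(B\setminus E).$$

*Proof:* We may assume that $B\ne U$, so all buckets are full. Level $j$ has more than $\tau/2^j$ buckets, so it has a bucket $C_j$ for which $E_j=C_j\cap E$ has fewer than $2^j$ elements. In particular, $E_0=\emptyset$. Let $E_{p+1}=(E\cap U)\setminus B$, which has fewer than $2^{p+1}$ elements.

Each element of $E_{j+1}$ was a candidate throughout the construction of $C_j$. Its marginal gain on $C_j$ is therefore at most $f(C_j)/(Mp2^j)$, and so $f(E_{j+1}|C_j)\le2f(C_j)/(Mp)$.

Add $E_1,\dots,E_{p+1}$ to $B\setminus E$ in this order, and call the result $Z$. All of $C_j$ is present when $E_{j+1}$ is added. Hence
$$f(Z)-f(B\setminus E)\le\frac{2(p+1)}{Mp}f(Z)\le\frac4Mf(Z).$$
The claim follows because $M\ge8$. ∎

**Random subsets.** Let $g$ be submodular, and let $Y\subseteq\{e_1,\dots,e_q\}$ contain $e_j$ with probability $y_j$. By diminishing returns,
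$$\mathbb E[g(Y)]\ge g(\emptyset)+\sum_jy_j\,g(e_j|\{e_1,\dots,e_{j-1}\}),\tag{2}$$
with equality if $Y$ is always a prefix. Replacing a random prefix by an independent sample with the same marginals therefore cannot decrease the expected value.

### B. Auxiliary lemmas

An element of $V^i$ is *lost* in stage $i<\ell$ if $U_i$ accepts it but it is not forwarded.

*Lemma 3.2:* Each element is lost with probability at most $\ell/M$, and the load is $O(k)$.

*Proof:* Condition on the earlier stages and on the cell containing $e$. If $e$ is on the first machine, it cannot be lost. Otherwise, consider $U_i$ and the $M$ cells of the machine holding $e$, with $e$ itself removed. These $M+1$ sets are exchangeable, and $e$ is lost exactly when $U_i$ is the only one that accepts it. This has probability at most $1/(M+1)$ in each stage.

For the load, condition on the earlier stages and fix two cells $C,C'$. Whether $C$ accepts $e$ depends only on $C\setminus\{e\}$, which is independent of the location of $e$. So $C$ accepts as many elements of $C'$ as of $C$, in expectation. The accepted elements of $C$ form its sketch, which has size $O(k)$. Summing over the $M^2$ pairs of cells on a machine gives the claim. ∎

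Let $\mathbf 1$ denote the all-ones vector.

*Lemma 3.3:* A distribution satisfying (1) exists. Moreover, every $e\in V\setminus B_\ell$ that is never lost satisfies
$$\mathbb E_{b,t}\big[f(e|X^b(t+\mathbf 1))\big]\le\frac1{dM}\,\mathbb E_b\Big[\sum_j\Gamma_j^b\Big].$$

*Proof:* Given a probability vector $\lambda\in\mathbb R^\ell$, consider the split $b_i=d(\lfloor M\lambda_i\rfloor+1)$. Since $b_i\ge dM\lambda_i$ and $\Gamma_i^b\ge0$,
$$\sum_i\lambda_i\frac{\Gamma_i^b}{b_i}\le\frac1{dM}\sum_i\Gamma_i^b.$$
The minimax theorem now gives (1).

Let $i<\ell$ be the first stage in which $U_i$ does not accept $e$. If there is no such stage, then $e\in U_\ell$, and we take $i=\ell$. In either case, the chains of stage $i$ are those of SKETCH$_i(U_i\cup\{e\})$, and $e$ is not in its base.

Fix $b$ and $a$. Either $e\in X_i^b(a+1)$, or $e$ was a candidate in all $b_i$ steps that produced this set. In both cases,
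$$b_i\,g_a\big(e|X_i^b(a+1)\big)\le g_a\big(X_i^b(a+1)\big)-g_a\big(X_i^b(a)\big).$$
Summing over $a$ and using submodularity gives $\mathbb E_t[f(e|X^b(t+\mathbf 1))]\le\Gamma_i^b/b_i$. Since $i$ does not depend on $b$, we can average over $b$ and apply (1). ∎

It remains to charge the gains $\Gamma_i$ to the output. We drop the superscript $b$, and say that a schedule is *$(\alpha,c)$-good* if
$$\mathbb E[\psi(X(u))]\ge\alpha\Big(\mathbb E[\psi(X(t+\mathbf 1))]+c\sum_i\Gamma_i\Big)\tag{3}$$
for all chains and all monotone set functions $\psi\ge f$.

*Lemma 3.4:* There is an $(\alpha_\ell,M/\kappa)$-good schedule with $\bar u\le(M+\ell)/\kappa$.

*Proof:* Let $\Delta$ be the set of vectors in $\mathbb Z_{\ge0}^\ell$ with sum at most $M-1$, and let $\Delta'$ be the set of those with sum exactly $M$. Then $|\Delta'|/|\Delta|=\ell/M$. Take $t$ uniform on $\Delta$ and $t'$ uniform on $\Delta'$. Let $u=t+\mathbf 1$ with probability $\alpha_\ell$, and $u=t'$ otherwise.

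In the sum defining $\Gamma_i$, fix all coordinates except $t_i$. The sum over $t_i$ telescopes, ending at the point of $\Delta'$ with the same remaining coordinates. Points of $\Delta'$ whose $i$-th coordinate is zero contribute nothing, so
$$\Gamma_i=\frac\ell M\,\mathbb E\big[f(X_{\le i}(t'))-f(X_{<i}(t'))\big].$$
The sum over $i$ also telescopes, giving
$$\frac M\kappa\sum_i\Gamma_i=\frac\ell\kappa\,\mathbb E[f(X(t'))].$$
Since $\alpha_\ell\ell/\kappa=1-\alpha_\ell$, this proves (3).

By symmetry, $\mathbb E[t_i+1]=(M+\ell)/(\ell+1)$ and $\mathbb E[t_i']=M/\ell$. The bound on $\bar u$ follows from
$$\frac{\alpha_\ell}{\ell+1}+\frac{1-\alpha_\ell}\ell=\frac{\ell/\kappa+1}{\kappa+\ell}=\frac1\kappa.\qquad∎$$

For the strict budget, set $\gamma_\ell=1/\sqrt2$. For $i=\ell-1,\dots,1$, define $\theta_i>0$ and $\gamma_i$ by
$$1-(1+\theta_i)e^{-\theta_i}=\gamma_{i+1}^2,\qquad\gamma_i=\frac{\gamma_{i+1}}{1-e^{-\theta_i}},\tag{4}$$
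and let $\beta_\ell=1/(1+\gamma_1)$.

Since $1-(1+\theta)e^{-\theta}<(1-e^{-\theta})^2$ for $\theta>0$, every $\gamma_i$ is less than one. Thus (4) is solvable and $\beta_\ell>1/2$. For $\ell=2$ we have $\theta_1>1.67$, so $\gamma_1<0.871$ and $\beta_2>0.534$.

*Lemma 3.5:* As $M\to\infty$, there is a $(\beta_\ell-o(1),M)$-good schedule with $\bar u\le(1+o(1))M$ in which the coordinates of $u$ are independent.

*Proof:* Let $K_\ell=\lceil\sqrt2M\rceil$, and let $K_i=\lceil\theta_iM/\gamma_{i+1}\rceil$ for $i<\ell$. Starting from $\mu_{\ell+1}=0$, define independent variables $t_i\in\{0,\dots,K_i-1\}$ and numbers $\mu_i$ by
$$\Pr[t_i=a]\propto(1+\mu_{i+1}/M)^{-a},\qquad\mu_i=\mu_{i+1}+M\Pr[t_i=K_i-1].$$
Summation by parts gives, for every function $\phi$,
$$M\,\mathbb E[\phi(t_i+1)-\phi(t_i)]=\mu_{i+1}\mathbb E[\phi(t_i)]-\mu_i\phi(0)+(\mu_i-\mu_{i+1})\phi(K_i).\tag{5}$$
Apply this to $\phi(a)=\mathbb E[f(X_{<i}(t)\cup X_i(a))]$ and sum over $i$. The first two terms on the right telescope to zero, leaving
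$$M\sum_i\Gamma_i=\sum_i(\mu_i-\mu_{i+1})\,\mathbb E\big[f(X_{<i}(t)\cup X_i(K_i))\big].\tag{6}$$

Mark each index $i$ independently with probability $(\mu_i-\mu_{i+1})/(1+\mu_i)$. Set $u_i=K_i$ if $i$ is marked, and $u_i=t_i+1$ otherwise. With probability $1/(1+\mu_1)$, no index is marked. With probability $(\mu_i-\mu_{i+1})/(1+\mu_1)$, the first marked index is $i$. Monotonicity and (6) therefore give (3) with $\alpha=1/(1+\mu_1)$ and $c=M$.

Taking $\phi(a)=a$ in (5) shows that
$$\mathbb E[u_i]\le1+\frac{M+\mathbb E[t_i]}{1+\mu_i}.$$
It now suffices to show that $\mu_i$ and $\mathbb E[t_i]/M$ both tend to $\gamma_i$. This is immediate for $i=\ell$, where $t_\ell$ is uniform. For $i<\ell$, backward induction shows that $t_i/M$ tends to an exponential variable of rate $\gamma_{i+1}$, conditioned to be at most $\theta_i/\gamma_{i+1}$. Hence
$$\mu_i\to\frac{\gamma_{i+1}}{1-e^{-\theta_i}},\qquad\frac{\mathbb E[t_i]}M\to\frac{1-(1+\theta_i)e^{-\theta_i}}{\gamma_{i+1}(1-e^{-\theta_i})}.$$
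Both limits equal $\gamma_i$ by (4). ∎

### C. Statement of main result

*Theorem 3.6:* Fix $\ell\ge1$ and $\epsilon>0$, and let $1\le\tau=o(k/\log^2k)$. There is a constant $M$ such that, for all large $k$ and any numbers of machines, D-CHAIN has load $O(k)$, makes polynomially many queries, and satisfies the following.

(i) With an expected budget and the schedule of Lemma 3.4,
$$\mathbb E[f(W\setminus E)]\ge(\alpha_\ell-\epsilon)f(\mathrm{OPT}(k,V\setminus E)).$$

(ii) With a strict budget and the schedule of Lemma 3.5,
$$\mathbb E[f(W\setminus E)]\ge(\beta_\ell-\epsilon)f(\mathrm{OPT}(k,V\setminus E)).$$

*Proof:* The load is bounded in Lemma 3.2. The query bound holds because the number of splits and the support of $t$ have constant size. For large $k$, the bases contain at most $k/M$ elements in total. For every split,
$$\sum_i\mathbb E|X_i^b(u_i)|\le\bar u\,d(M+\ell)\le(1-2/M)k.$$
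Thus the set $W$ of Step 4 has expected size at most $(1-1/M)k$.

Let $O=\mathrm{OPT}(k,V\setminus E)$, and let $O'$ consist of the elements of $O$ that are never lost. Lemma 3.2 and (2) give $\mathbb E[f(O')]\ge(1-\ell/M)f(O)$.

Condition on everything before Step 4, and define
$$\psi(Y)=f\Big(Y\cup\bigcup_i(B_i\setminus E)\Big).$$
Since $O'$ is disjoint from $E$, every set $Y$ satisfies $f(O')\le\psi(Y)+\sum_{e\in O'\setminus B_\ell}f(e|Y)$. Lemma 3.3 then gives
$$f(O')\le\mathbb E_{b,t}[\psi(X^b(t+\mathbf 1))]+\frac k{dM}\,\mathbb E_b\Big[\sum_i\Gamma_i^b\Big].$$
For either schedule, $k/(dM)\le(1+\epsilon/4)c$ once $M$, and then $k$, are large. By (3),
$$\mathbb E_{b,u}[\psi(X^b(u))]\ge\frac{\alpha}{1+\epsilon/4}f(O').$$

The chains of stage $i$ lie in $U_i\setminus B_i$. Applying Lemma 3.1 to each stage yields
$$\psi(X^b(u))\le f(W\setminus E)+\frac8M\sum_if(B_i\setminus E)\le\Big(1+\frac{8\ell}M\Big)f(W\setminus E).$$
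For large $M$, we conclude that
$$\mathbb E[f(W\setminus E)]\ge(\alpha-\epsilon/2)f(O).\tag{7}$$

**Case (i):** This is (7) with $\alpha=\alpha_\ell$.

**Case (ii):** Since the $u_i$ are independent, we can make the replacements of Remark 2.1 one chain at a time. By (2), none of them decreases $\mathbb E[f(W\setminus E)]$. By the Chernoff bound, the resulting set exceeds the budget with probability $e^{-\Omega(k)}$. It always has $O(k)$ elements, so by subadditivity its value after removing $E$ is at most a constant times $f(O)$. Discarding it on this event therefore costs $o(1)f(O)$, and the claim follows from (7) and Lemma 3.5. ∎

*Remark 3.7:* For two stages and $m_1\le n$, a load of $O(k\log^2n)$ lets us handle an adversary who sees the partition and all messages. The adversary may choose $E$ and also crash any set of machines, with the benchmark taken over the surviving data.

Use $N=\lceil3M\log_2n\rceil$ cells per machine, and let every machine send all its sketches. The central machine takes $U_1$ to be a uniformly random cell of any surviving machine. Fix an element $e$ and a machine not holding it. By exchangeability of the $2N$ cells involved, the probability that at least $N/M$ cells of that machine accept $e$, while no cell of its own machine does, is at most $2^{-N/M}\le n^{-3}$.

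With probability at least $1-1/n$, this happens for no pair. Each surviving element is then lost with probability at most $1/M$, and the proof above applies to all choices of the adversary simultaneously. Only the central machine's coins must remain hidden.

## IV. A Matching Upper Bound

The hard instance has $\ell$ types of elements, each much rarer than the previous one. Every type contains a planted part of the optimum. A planted element looks ordinary until elements of later types are present, and by then it has been discarded. In this section, constants in $O(\cdot)$ depend only on $\ell$.

### A. A continuous objective

Let $D(\sigma)=\frac12\max\{\kappa-\sigma,0\}^2$ and $A_{\ell+1}=-D'$. For $j=\ell,\dots,1$, define
$$A_j(\sigma)=\int_0^\infty e^{-y}A_{j+1}(\sigma-y)\,dy.$$
Each $A_j$ is nonnegative, nonincreasing, convex, and $1$-Lipschitz, with $A_j(0)=\kappa+\ell+1-j$. Also $A_j'=A_{j+1}-A_j$, and hence
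$$\sum_{i=j}^\ell A_i'+D'=-A_j.\tag{8}$$

For $x\in\mathbb R_{\ge0}^\ell$, $o\in[0,1]^\ell$, and $r\in[0,1]$, put $\sigma_j=x_1+\dots+x_j$ and
$$H(x,o,r)=\sum_{j=1}^\ell(1-o_j)A_j(\sigma_j)+(1-r)D(\sigma_\ell).$$
Here $x$ measures ordinary elements, $o$ measures planted ones, and $H$ is the value not yet collected. Let
$$v=H(0,0,0)=\kappa(\kappa+\ell),\qquad s_j=o_j+\sum_{i>j}(x_i+o_i)+r.$$
We use three properties of $H$.

1. We have $0\le H\le v$ and $H(0,\mathbf 1,1)=0$. The first partial derivatives of $H$ are nonpositive, the second ones are nonnegative, and all are $O(1)$.
2. By (8), $\partial H/\partial x_j=\partial H/\partial o_j$ whenever $s_j=0$.
3. Since $A_j(\sigma)\ge A_j(0)-\sigma$ for $\sigma\ge0$,
$$v-H(x,0,r)\le\frac{\kappa^2}2+\sum_i(\ell+1-i)x_i.\tag{9}$$

Property 2 says that planted and ordinary elements agree to first order. The next lemma makes this agreement exact.

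*Lemma 4.1:* There is a constant $C=C(\ell)$ such that, for every $\eta\in(0,1)$, there are $\delta>0$ and a function $G(x,o,r)\in[0,v]$ with the following properties.

(a) Its first partial derivatives lie in $[-C\eta,C]$, and its second partial derivatives are at most $C\eta$.

(b) $G(0,\mathbf 1,1)=v$.

(c) If every $j$ has $o_j=0$ or $s_j\le\delta$, then $G(x,o,r)=v-H(x+o,0,r)$.

*Proof:* Take a smooth $\chi_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(s)=\chi_0(\ln s/\ln\delta)$ and $\chi(0)=1$. For small $\delta$, both $|s\chi'(s)|$ and $|s^2\chi''(s)|$ are at most $\eta$. Define
$$q_j=\chi(s_j)o_j,\qquad\Xi(x,o,r)=(x+q,o-q,r),\qquad G=v-H\circ\Xi.$$
Properties (b) and (c) are immediate.

For (a), we may compute as though $H$ were smooth. Convolving $D$ and all the $A_j$ with one smooth kernel preserves (8) and the signs and bounds of the derivatives. The resulting bounds on first and second differences, which are all that we use, pass to the limit.

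Since $o_j\le s_j$, the Jacobian $J$ of $\Xi$ is within $O(\eta)$ of a matrix with entries in $[0,1]$. With Property 1, this gives the bounds on the first derivatives. Next,
$$\nabla^2(H\circ\Xi)=J^{\mathsf T}(\nabla^2H)J+\sum_j\Big(\frac{\partial H}{\partial x_j}-\frac{\partial H}{\partial o_j}\Big)\nabla^2q_j,$$
where the derivatives of $H$ are evaluated at $\Xi(x,o,r)$. Every entry of the first term is at least $-O(\eta)$. The entries of $\nabla^2q_j$ have absolute value at most $3\eta/s_j$, and vanish when $s_j\le\delta$. Their coefficient is $O(s_j)$ by Properties 1 and 2, because $\Xi$ does not increase $s_j$. The second term is therefore $O(\eta)$ entrywise. ∎

### B. Statement of the upper bound

The bound holds even against the smaller benchmark $\mathrm{OPT}(k-\tau,V\setminus E)$ used in [9]. It places no limit on the queries made before the last stage.

*Theorem 4.2:* Fix integers $\ell,c\ge1$, and let $\tau=\omega(\log k)$ and $\tau=o(k)$. There are $n,m_1,\dots,m_{\ell-1}$, polynomial in $k$, with the following property. Consider any $\ell$-stage algorithm with expected budget $k$ and load at most $k^c$ whose last machine makes at most $n^c$ queries. For some $f$ and some $E$ with $|E|=\tau$,
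$$\mathbb E[f(W\setminus E)]\le(\alpha_\ell+o(1))\,f(\mathrm{OPT}(k-\tau,V\setminus E))$$
as $k\to\infty$.

*Proof:* Fix $\epsilon\in(0,1)$ and let $S=e^{v/\epsilon}$. Apply Lemma 4.1 with $C\eta\le\epsilon/(S+2)^2$. Choose $\zeta>0$ with $((v+1)\zeta)^\epsilon\le1/8$, and put
$$\rho=\lfloor\zeta\tau\rfloor,\quad\rho'=\lceil\epsilon\rho\rceil,\quad h=\left\lfloor\frac{2(k-2\tau)}{\kappa^2}\right\rfloor,\quad k_i=(\ell+1-i)h.$$

**The instance.** The ground set is a disjoint union $N_1\cup\dots\cup N_\ell\cup P$, where $|N_i|=n_i$ and $|P|=\tau+\rho+\rho'$. We take $n_\ell=k^3$ and, for $i<\ell$,
$$m_i=k(n_{i+1}+\dots+n_\ell+2k)^2,\qquad n_i=k^{c+2}m_i.$$
Choose independent uniformly random sets $O_i\subseteq N_i$ of size $k_i$, and $R\subseteq P$ of size $\rho+\rho'$. The removed set is $E=P\setminus R$.

For $X\subseteq V$, define
$$x_i=\frac{|X\cap(N_i\setminus O_i)|}{k_i},\qquad o_i=\frac{|X\cap O_i|}{k_i},$$
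$$r=\frac{\max\{|X\cap R|-\rho',0\}}\rho,\qquad z=\frac{|X\cap P|}\rho-r,$$
and let $w=\sum_i(x_i+o_i)$. The objective is
$$f(X)=\min\big\{v,\ G(x,o,r)+\epsilon\ln(1+w+r)+(C+1)z\big\}.$$

We have $f(\emptyset)=0$. To check monotonicity and submodularity, it suffices to consider adding one or two elements to a set $X$. If $w+r\ge S$, then $f=v$ on $X$ and all its supersets. Otherwise, for large $k$, all the points involved satisfy $w+r\le S+1$. In this range, our choice of $\eta$ gives $G+\epsilon\ln(1+w+r)$ nonnegative first and nonpositive second partial derivatives.

Each new element increases one coordinate by a fixed step, except that elements of $R$ switch from increasing $z$ to increasing $r$. This switch cannot increase their marginal gain, since the derivative in $r$ is at most $C+1$. Truncation at $v$ preserves these inequalities. Thus $f$ is monotone and submodular.

The set $R\cup\bigcup_iO_i$ avoids $E$, has at most $k-\tau$ elements, and has value $v$.

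**A reference run.** Run the algorithm on
$$f_0(X)=\min\big\{v,\ v-H(x+o,0,0)+\epsilon\ln(1+w)+(C+1)|X\cap P|/\rho\big\}.$$
This function is normalized, monotone, and submodular, and it does not depend on the $O_i$ or on $R$. The run is therefore independent of these sets. We show that, with probability $1-o(1)$, the function $f$ gives the same answer to every query in this run.

**Stages $i<\ell$.** The expected number of elements of $O_i$ forwarded or posted in stage $i$ is at most $m_ik^ck_i/n_i\le1/k$. We may thus assume that there are none.

Let $Q_i=O_i\cup N_{i+1}\cup\dots\cup N_\ell\cup P$. Except with probability $|Q_i|^2/m_i\le1/k$, the elements of $Q_i$ present in stage $i$ go to distinct machines, and none goes to the first machine. Assume this too, for every $i<\ell$.

The board then contains no element of $Q_i$ during stage $i$. So a query in this stage contains at most one element of $Q_i$, and no element of any $O_j$ with $j<i$. It follows that $r=0$. If the query contains an element of some $O_j$, then $s_j=1/k_j\le\delta$. Lemma 4.1(c) shows that $f$ and $f_0$ agree on the query.

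**The last stage.** A query $X$ contains no element of any $O_j$ with $j<\ell$. If $w\ge S$ or $|X\cap P|\ge(v+1)\rho$, then $f(X)=f_0(X)=v$. Neither condition depends on the planted sets. If neither holds, union bounds over subsets of $O_\ell$ and $R$ give, for large $k$,
$$\Pr[o_\ell>\delta]\le2^{k_\ell}(S/k^2)^{\delta k_\ell}\le2^{-k_\ell},$$
$$\Pr[r>0]\le2^{2\rho}\big((v+1)\zeta\big)^{\rho'}\le2^{-\rho}.$$
Outside these two events, Lemma 4.1(c) again gives $f(X)=f_0(X)$. Since $k_\ell$ and $\rho$ are $\omega(\log n)$, a union bound covers all $n^c$ queries.

**The output.** With probability $1-o(1)$, the runs on $f$ and $f_0$ with the same coins coincide. The output of the reference run meets $O_\ell$ with probability at most $k\cdot k_\ell/n_\ell\le1/k$. Thus, with probability $1-o(1)$, the set $W\setminus E$ has $o=0$ and $z\le\rho'/\rho$. On this event, Lemma 4.1(c) and (9) give
$$f(W\setminus E)\le\frac{\kappa^2}2+\frac{|W|}h+\epsilon\Big(\frac{|W|}h+1\Big)+(C+1)\frac{\rho'}\rho.$$

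We have $f\le v$, $\mathbb E|W|\le k$, and $k/h\to\kappa^2/2$. Hence
$$\mathbb E[f(W\setminus E)]\le\kappa^2+O(\epsilon)+o(1)=\alpha_\ell v+O(\epsilon)+o(1).$$
Some fixed choice of the $O_i$ and $R$ satisfies the same bound. Since $\epsilon$ is arbitrary, the theorem follows. ∎
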